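\documentclass{amsart}
\usepackage[a4paper, left=3cm, right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\def\Pr{{\mathbb P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Threshold strategies for Jackson networks]{Threshold strategies for Jackson networks under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers arriving at a Jackson network are told only how many users it contains, and they join or balk by weighing a reward against linear, node-dependent sojourn costs.
Threshold equilibria are known to exist when overtaking is impossible.
We prove that a pure threshold strategy is dominant for arbitrary routing and numbers of servers, provided that each node gives preemptive priority to the customers who entered the network first.
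Under first-come first-served service, a pure threshold equilibrium exists for all arrival rates, rewards and costs if and only if the network is overtaking-free.
For single-server first-come first-served networks without self-loops, the only routing graphs that guarantee a threshold equilibrium, pure or mixed, for all parameters are the trees.
\end{abstract}


\maketitle

\section{Introduction}\label{sc:introduction}
When the users of a service may refuse to wait, the traffic that it receives is the outcome of a game among them.
For a single visible queue, \cite{naor:1969} found that they join up to a threshold, and the theory that grew from this observation is presented in \cite{hassin:haviv:2003}.
Less is known about networks.
\cite{burnetas:2013} solved the game for queues in series whose state is hidden.
\cite{dauria:kanta:2015} let the customers know the total population of two single-server queues in tandem.
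They obtained a pure threshold equilibrium, dominant among threshold strategies, and suggested that the result might extend to other topologies.
\cite{kim:kim:2016} treated tandem lines of any length.

The work closest to ours is \cite{barbato:2024}, which builds on the thesis of \cite{cesaro:2023}.
It proves the existence of threshold equilibria in overtaking-free networks, which have a tree structure, by coupling them with closed Jackson networks.
The thesis also discusses some examples with overtaking.
Overtaking is a classical obstacle in the study of sojourn times, see \cite{simon:foley:1979} and \cite{walrand:varaiya:1980}.
In the joining game it makes the profit of a customer depend on the decisions of those who come after her.
At a single station thresholds can survive this effect, at the price of randomizing at one queue length.
This was shown by \cite{altman:shimkin:1998} for processor sharing and by \cite{fackrell:2021} for the $M/M/1$ queue with feedback.

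Here we study Jackson networks with arbitrary routing, and we find that the answer depends on the order of service.
Think of a patient who returns to the doctor after a laboratory test.
She may be sent to the end of the line, or she may keep the number that she received on admission.
Under the second rule, applied with preemption, we show that every network has a dominant pure threshold strategy, given by an explicit formula.
The two rules coincide in overtaking-free networks, so this theorem contains the earlier existence results.
Under the first rule we prove a converse: every network with overtaking lacks a pure threshold equilibrium for some arrival rate, reward and costs.
Moreover, in contrast with the single-station models above, randomized thresholds do not solve the problem.
Every routing graph without self-loops that is not a tree carries a single-server network with no threshold equilibrium at all.

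Section \ref{sc:model} defines the game.
The sojourn times are computed in Section \ref{sc:seniority} for service in order of admission, and they are estimated in Section \ref{sc:fcfs} for first-come first-served service.
The three theorems on equilibria are proved in Section \ref{sc:equilibrium}.

\section{The model}\label{sc:model}
The network has nodes $l=1,\dots,J$ with infinite buffers.
Node $l$ has $s_l<\infty$ exponential servers of rate $\mu_l$, and we write $\mu_l(i)=\mu_l\min\{i,s_l\}$.
Potential customers arrive in a Poisson stream of rate $\lambda>0$.
A customer who joins starts at node $l$ with probability $p_{0l}$, where $\sum_{l=1}^J p_{0l}=1$.
After a service at $l$ she moves to node $j$ with probability $p_{lj}$ and leaves with probability $p_{l0}$.
Arrivals, service times and routing choices are independent.

The \emph{routing graph} consists of the nodes, an entrance and an exit, with one arc for each positive routing probability.
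We assume that every node can be reached from the entrance and leads to the exit.
The mean numbers of visits $v_l$ are then positive and finite, and
\begin{equation}\label{eq:traffic}
v_j=p_{0j}+\sum_{l=1}^J v_l\,p_{lj}\ ,\qquad \sum_{l=1}^J v_l\,p_{l0}=1\ .
\end{equation}
We put $d_l=v_l/\mu_l$ and denote by $h_l$ the probability that a route includes node $l$.
The graph is a \emph{tree} if each node has exactly one incoming arc; the arcs to the exit are unrestricted.
The network is \emph{overtaking-free} if its graph is a tree and $p_{l0}=1$ whenever $s_l\ge2$.

We consider two disciplines.
Under \emph{FCFS} each node serves in order of arrival at that node.
Under \emph{seniority} it serves in order of entry into the network, with preemptive-resume priority.
The latter order is known as first-in-system first-out, see \cite{bramson:2001}.
In an overtaking-free network the customers reach each node in the order in which they entered, so the two disciplines are the same.

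Let $Q_l$ be the number of customers at node $l$.
An arriving customer is told only the value $k$ of $Q=\sum_l Q_l$.
A \emph{strategy} is a sequence $q=(q_k)_{k\ge0}$ of joining probabilities.
The \emph{threshold} $x\in[0,\infty]$ is the strategy $q_k=\min\{1,(x-k)^+\}$, and it is \emph{pure} if $x$ is an integer or $\infty$.
For $n\in\N^J$ let $|n|=\sum_l n_l$ and
$$
\phi_l(i)=\prod_{j=1}^{i}\frac{v_l}{\mu_l(j)}\ ,\qquad
\phi(n)=\prod_{l=1}^J\phi_l(n_l)\ ,\qquad
G(k)=\sum_{|n|=k}\phi(n)\ .
$$
If everybody uses $q$, the queue lengths form the same Markov chain under both disciplines.
By \cite{jackson:1963}, its stationary distribution, when it exists, is proportional to
\begin{equation}\label{eq:product}
\phi(n)\prod_{j<|n|}\lambda q_j\ .
\end{equation}
A customer who is told $k$ therefore faces the distribution $\pi_k(n)=\phi(n)/G(k)$, $|n|=k$, whatever $q$ is.
We denote its probabilities and expectations by $\Pr_k$ and $\E_k$.

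\begin{remark}
We take $\pi_k$ as her belief for all $k$ and $q$.
This is a convention only when the value $k$ is never observed or the chain has no stationary distribution.
\end{remark}

Suppose that a \emph{tagged customer} is told $k$ and joins, while the others use $q$.
Let $T_l(k;q)$ be her expected total time at node $l$, and let $W_l(k;q)=T_l(k;q)-d_l$ be the part of it spent waiting.
She earns $R$ and pays $C_l>0$ per unit of time at node $l$, whereas balking is worth zero.
Her expected profit is
$$
P(k;q)=R-\sum_l C_l\,T_l(k;q)=r-W(k;q)\ ,
$$
where $r=R-\sum_l C_l\,d_l$ and $W(k;q)=\sum_l C_l\,W_l(k;q)$.
As in \cite{dauria:kanta:2015}, we assume $r>0$.

A value $k$ is \emph{reachable} under $q$ if $q_j>0$ for all $j<k$.
The strategy $q$ is an \emph{equilibrium} if, for every reachable $k$,
\begin{equation}\label{eq:equilibrium}
q_k=1\ \text{ when }\ W(k;q)<r\ ,\qquad q_k=0\ \text{ when }\ W(k;q)>r\ .
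\end{equation}
It is \emph{subgame perfect} if \eqref{eq:equilibrium} holds for every $k$.
A strategy is \emph{dominant} if it is a best response, at every $k$, to every strategy of the others.
Our aim is to decide for which networks \eqref{eq:equilibrium} is guaranteed to have a threshold solution.

\section{Mean sojourn times under seniority}\label{sc:seniority}
Define
\begin{equation}\label{eq:bar}
\bar W_l(k)=\frac{d_l}{s_l}\,\E_k\big[(Q_l+1-s_l)^+\big]\ ,\qquad
\bar T_l(k)=d_l+\bar W_l(k)=v_l\,\E_k\Big[\frac{Q_l+1}{\mu_l(Q_l+1)}\Big]\ .
\end{equation}
Let $e_l$ be the $l$-th unit vector and $e_0=0$.
The relation
\begin{equation}\label{eq:shift}
\mu_l(n_l+1)\,\phi(n+e_l)=v_l\,\phi(n)
\end{equation}
gives
\begin{equation}\label{eq:mva}
\sum_{|n|=k+1}n_l\,\phi(n)=\sum_{|n|=k}(n_l+1)\,\phi(n+e_l)=G(k)\,\bar T_l(k)\ .
\end{equation}
This is the mean value identity of \cite{reiser:lavenberg:1980}, in which $\bar T_l(k)$ is the time per cycle spent at node $l$ in a closed network with $k+1$ customers.
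Closed networks were already used for the overtaking-free game by \cite{barbato:2024}.
The next lemma shows that their mean values apply to any routing under seniority.

\begin{lemma}\label{lm:seniority}
Under seniority, $T_l(k;q)=\bar T_l(k)$ for all $l$, $k$ and $q$.
\end{lemma}
\begin{proof}
No customer is affected by those who enter after her, so we may switch off the arrivals that follow the tagged one.
Let $H(n)$ be the expectation of $\int_0^\infty Q_l(t)\,dt$ in the network without arrivals started at $n$.
It is finite, because this finite chain is absorbed in the empty state.
The tagged customer does not change the times spent at $l$ by her $k$ predecessors.
Her own time is thus the increase of $H$ that she causes:
\begin{equation}\label{eq:marginal}
G(k)\,T_l(k;q)=\sum_{|n|=k}\phi(n)\Big[\sum_{j=1}^J p_{0j}H(n+e_j)-H(n)\Big]\ .
\end{equation}
Conditioning on the first transition from a state $m$ yields
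$$
m_l=\sum_{i:\,m_i>0}\mu_i(m_i)\Big[H(m)-\sum_{j=0}^J p_{ij}H(m-e_i+e_j)\Big]\ .
$$
Multiply by $\phi(m)$, sum over $|m|=k+1$ and substitute $m=n+e_i$.
By \eqref{eq:shift} and \eqref{eq:mva},
$$
G(k)\,\bar T_l(k)=\sum_{|n|=k}\phi(n)\sum_{i=1}^J v_i\Big[H(n+e_i)-\sum_{j=0}^J p_{ij}H(n+e_j)\Big]\ .
$$
By \eqref{eq:traffic}, in the inner sum the coefficient of $H(n+e_j)$ is $p_{0j}$ for $j\ge1$, and that of $H(n)$ is $-1$.
The right hand side is therefore the one in \eqref{eq:marginal}.
\end{proof}

Monotonicity in $k$ follows from a standard likelihood ratio comparison, used for two nodes by \cite{dauria:kanta:2015}.

\begin{lemma}\label{lm:monotone}
We have $\bar W_l(k)=0$ for $k<s_l$, and $\bar W_l(k+1)>\bar W_l(k)$ for $k+1\ge s_l$.
For at least one node $l$, $\bar W_l(k)\to\infty$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The first claim is clear, and so is the whole lemma when $J=1$.
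Let $J\ge2$.
Each sequence $\phi_j$ is positive and log-concave, since $\mu_j(\cdot)$ is nondecreasing.
A convolution of positive log-concave sequences on $\N$ is log-concave \citep{keilson:gerber:1971}.
Hence the convolution $G_l$ of the $\phi_j$, $j\ne l$, is log-concave.
As $\Pr_k(Q_l=i)=\phi_l(i)\,G_l(k-i)/G(k)$, the ratio
$$
\frac{\Pr_{k+1}(Q_l=i)}{\Pr_k(Q_l=i)}=\frac{G(k)}{G(k+1)}\,\frac{G_l(k+1-i)}{G_l(k-i)}
$$
is nondecreasing for $0\le i\le k$, and it is infinite for $i=k+1$.
Thus $\Pr_{k+1}(Q_l\ge i)\ge\Pr_k(Q_l\ge i)$ for all $i$, with strict inequality for $i=k+1$.
Summing over $i\ge s_l$ proves the second claim.
The third follows from the second and from $\sum_l(Q_l+1-s_l)^+\ge Q-\sum_l s_l$.
\end{proof}

\section{Expected sojourn times under FCFS}\label{sc:fcfs}
Throughout this section the discipline is FCFS.
The sojourn times may now depend on $q$, but under a pure threshold \eqref{eq:bar} remains correct on average.

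\begin{lemma}\label{lm:average}
For every node $l$ and every integer $K\ge1$,
$$
\sum_{k<K}\lambda^kG(k)\,W_l(k;K)=\sum_{k<K}\lambda^kG(k)\,\bar W_l(k)\ .
$$
\end{lemma}
\begin{proof}
By \eqref{eq:product} the stationary distribution is $c\,\lambda^{|n|}\phi(n)$, $|n|\le K$, for some $c>0$.
Customers who are told $k<K$ join at rate $c\,\lambda^{k+1}G(k)$.
By Little's law the stationary mean of $Q_l$ is $c\sum_{k<K}\lambda^{k+1}G(k)\,T_l(k;K)$.
By \eqref{eq:mva} it is also $c\sum_{k<K}\lambda^{k+1}G(k)\,\bar T_l(k)$.
Subtracting the service times gives the claim.
\end{proof}

The following bound, uniform in the strategy, will exclude large thresholds.

\begin{lemma}\label{lm:lower}
For all $l$, $k$ and $q$,
$$
W(k;q)\ge B_l(k):=\Big(\min_j C_j\Big)\Big[\frac{h_l}{v_l}\,\bar W_l(k)-\sum_j d_j\Big]\ .
$$
In particular $W(k;q)\to\infty$ as $k\to\infty$, uniformly in $q$.
\end{lemma}
\begin{proof}
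Suppose that node $l$ holds $n_l$ customers when the tagged one enters the network.
She cannot start a service at $l$ until $(n_l+1-s_l)^+$ of them have completed their current visit.
Until then they occupy all its servers, so this takes a mean time $(n_l+1-s_l)^+/(s_l\mu_l)$.
Her route is independent of the initial state and of this time, and it includes $l$ with probability $h_l$.
Hence $\sum_jT_j(k;q)\ge(h_l/v_l)\,\bar W_l(k)$.
The bound follows because each $W_j(k;q)$ is nonnegative, and the last claim follows from Lemma \ref{lm:monotone}.
\end{proof}

Overtaking is felt even by a customer who finds the network empty.

\begin{lemma}\label{lm:overtake}
If the network is not overtaking-free, then $W_m(0;s_m+1)>0$ for some node $m$ and every $\lambda>0$.
\end{lemma}
\begin{proof}
We first find an arc from a node $u$ to a node $m$, and a simple path $\gamma$ from the entrance to $m$, such that $s_u\ge2$, or $u=m$, or $u\notin\gamma$.
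If a node $u$ with $s_u\ge2$ has an arc to a node $m$, any $\gamma$ will do.
Otherwise some node $m$ has two incoming arcs.
Take a shortest $\gamma$ and an arc $u\to m$ different from its last arc.
By minimality of $\gamma$, either $u=m$ or $u$ is a node outside $\gamma$.

The following events now occur with positive probability.
The tagged customer reaches $u$ before anybody else arrives.
During her service there, $s_m$ customers join one at a time, travel along $\gamma$ and remain at $m$.
The threshold admits them, and she does not block their way.
She is then routed to $m$, where she has to wait.
\end{proof}

These lemmas suffice for pure thresholds.
The rest of the section prepares the result on mixed thresholds, and it concerns single-server networks without self-loops, that is, $s_l=1$ and $p_{ll}=0$ for all $l$.

Fix an integer $b$, and suppose that the tagged customer is told $k\le b$ while the others use a threshold $x\in[0,b]$.
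The queue lengths, together with her node and her position there, form a Markov chain on the states with at most $b+1$ customers.
We stop it when she leaves and call it the \emph{tagged chain}.

\begin{lemma}\label{lm:continuity}
Fix a set $F$ of nodes, possibly empty, and give them all the mean service time $\delta>0$.
Allow any routing matrix under which all nodes lead to the exit and some node outside $F$ can be reached from the entrance.
The initial distribution of the tagged chain, its expected time in each state and its expected number of jumps between any two states are jointly continuous in $x$, $\lambda$, $\delta$, the routing matrix and the rates outside $F$.
They extend continuously to $\delta=0$.
There they describe the network in which the $k$ customers start outside $F$, and any customer who enters $F$ crosses it alone and in zero time.
\end{lemma}
\begin{proof}
The distribution $\pi_k$ is proportional to $\prod_l d_l^{\,n_l}$.
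It is continuous, and at $\delta=0$ it puts nobody in $F$.
In each state with a customer in $F$, multiply all transition rates by $\delta$.
The occupied nodes of $F$ then have rate $1$, and all other rates are proportional to $\delta$.
Hence the substochastic jump matrix $M$ and the mean holding times are continuous up to $\delta=0$, where they have the stated meaning.

From every state, also at $\delta=0$, there is positive probability that all further jumps are service completions that move a customer along a shortest path to the exit.
So the chain is absorbed, and $(\mathrm{Id}-M)^{-1}$ exists and is continuous.
The entries of this matrix are the expected numbers of visits to the states, and the claim follows.
\end{proof}

We call a network \emph{obstructed} at node $1$ if there are integers $2\le a<b$ such that
\begin{align}
W(k;x)&<r &&\text{for } k=0,\dots,a-1 \text{ and } x\in[k,k+1]\ ,\label{eq:ob1}\\
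W(1;x)&>r &&\text{for } x\in[a,b]\ ,\label{eq:ob2}\\
B_1(b)&>r\ .\label{eq:ob3}
\end{align}
An obstructed network has no threshold equilibrium.
Indeed, \eqref{eq:equilibrium} fails at $k=\lfloor x\rfloor$ if $x<a$, at $k=1$ if $a\le x\le b$, and, by Lemma \ref{lm:lower}, at $k=b$ if $x>b$.

We construct obstructed networks with two nodes for each of three types of routing, where $0<p<1$:
\begin{center}
\smallskip
\begin{tabular}{l|cc|cc|cc}
 & $p_{01}$ & $p_{02}$ & $p_{12}$ & $p_{10}$ & $p_{21}$ & $p_{20}$\\ \hline
I (bypass) & $p$ & $1-p$ & $1$ & $0$ & $0$ & $1$\\
II (feedback) & $0$ & $1$ & $p$ & $1-p$ & $1$ & $0$\\
III (detour) & $0$ & $1$ & $1$ & $0$ & $p$ & $1-p$
\end{tabular}
\smallskip
\end{center}
Node $1$ will be slow and cheap, and node $2$ fast and expensive.
A customer who moves from $1$ to $2$ may be delayed there by a new arrival.
If she entered far below the threshold, new arrivals are still being admitted at that time.
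If she entered at the threshold, most of them balk.
It can therefore be more costly to find the network almost empty than almost full.

\begin{lemma}\label{lm:two-node}
For each of the types I, II and III there are values of $p,\lambda,\mu_1,\mu_2,C_1,C_2$ and $R$ for which the network is obstructed at node $1$.
\end{lemma}
\begin{proof}
\emph{Parameters.}
Let $A_1,A_2,\dots$ be independent, each distributed as the number of points of a Poisson process of rate $8$ in an independent exponential time of mean $1$.
Then $\E[A_j]=8$ and $\E[2^{-A_j}]=1/5$.
Choose an integer $a\ge3$ with
\begin{equation}\label{eq:a}
\E\big[A_2\,\mathbf 1\{A_1+A_2\le a-2\}\big]\ge7\ .
\end{equation}
Put $p=1/(2a+2)$ and $r=1/p+6$, and choose an integer $b>a$ with $(b/2-1)/a>r$.
Let $\beta=p_{12}p_{21}\le p$.
In all three types one checks that
\begin{equation}\label{eq:types}
v_1=\frac{h_1}{1-\beta}\ ,\qquad
\frac{v_2}{v_1p_{12}}=\frac1p\ ,\qquad
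\frac{v_1p_{12}}{p_{02}}=\frac{p}{1-p}\le2p\ .
\end{equation}
For $\eps>0$ set
$$
\lambda=\frac8{h_1}\ ,\quad \mu_1=1\ ,\quad \mu_2=\frac1\eps\ ,\quad
C_1=\frac1{a\,v_1}\ ,\quad C_2=\frac1{\eps^2p_{02}\,p_{12}}\ ,\quad R=r+C_1d_1+C_2d_2\ .
$$
We show that every small $\eps$ works.
All limits below are taken as $\eps\to0$, uniformly in $k\le b$ and $x\in[0,b]$.

\emph{The cost at node $2$.}
Let $\Sigma$ be the set of times at which the tagged customer is in service at node $1$, and put
$$
I_\eps=\E\int_\Sigma Q_2(t)\,dt\ ,\qquad U_\eps=\E\int_\Sigma\lambda\,q_{Q(t)}\,dt\ .
$$
She reaches node $2$ either from outside or, at rate $p_{12}$, at a time in $\Sigma$.
Each customer she finds there delays her by $\eps$ on average.
Thus $W_2(k;x)=\eps\,(p_{02}\E_k[Q_2]+p_{12}I_\eps)$, that is,
\begin{equation}\label{eq:cost2}
C_2W_2(k;x)=\frac{\E_k[Q_2]}{\eps\,p_{12}}+\frac{I_\eps}{\eps\,p_{02}}\ .
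\end{equation}
For $0\le i\le k$, $\Pr_k(Q_2=i)$ is proportional to $(\eps v_2/v_1)^i$.
By \eqref{eq:types} the first term of \eqref{eq:cost2} tends to $\mathbf 1\{k\ge1\}/p$.

For the second term let $\psi(i)=i(i+1)/2$.
Let $Z_\eps$ be the expected sum of $\psi(Q_2)$ over the instants at which her services at node $1$ begin.
The corresponding expected sum just before they end is $\E\int_\Sigma\psi(Q_2)\,dt$, since they end at rate $1$.
During $\Sigma$ the process $Q_2$ increases at rate $\lambda p_{02}q_Q$ and, when positive, decreases at rate $1/\eps$.
Dynkin's formula gives
$$
\E\int_\Sigma\psi(Q_2)\,dt-Z_\eps
=\E\int_\Sigma\Big[\lambda p_{02}\,q_Q\,(Q_2+1)-\frac{Q_2}{\eps}\Big]dt\ .
$$
On $\Sigma$ we have $Q_2\le b$, and hence $\psi(Q_2)\le bQ_2$.
Consequently
$$
\big|I_\eps/\eps-p_{02}U_\eps-Z_\eps\big|\le(b+\lambda)\,I_\eps\ .
$$
By Lemma \ref{lm:continuity} with $F=\{2\}$, $U_\eps$ and $Z_\eps$ converge uniformly to their values $U_0$ and $Z_0$ in the network where node $2$ is crossed in zero time.
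So $I_\eps=O(\eps)$, and
\begin{equation}\label{eq:limit}
C_2W_2(k;x)\longrightarrow\frac{\mathbf 1\{k\ge1\}}{p}+U_0+\frac{Z_0}{p_{02}}\ .
\end{equation}

In the limit network $Q_2=0$ when one of her services at node $1$ begins, unless another customer has just completed a service there and has been routed to node $2$.
In that case $Q_2=1$.
She has $v_1$ such services on average, and each routing choice is independent of the past.
Therefore $0\le Z_0\le v_1p_{12}$, and $Z_0/p_{02}\le2p$ by \eqref{eq:types}.

In the same network node $1$ is an FCFS queue with service rate $1$, feedback probability $\beta$ and joining rate $\lambda h_1q_Q=8q_Q$.
With probability $h_1$ the tagged customer enters it at time $0$, behind $k$ others, and otherwise $\Sigma$ is empty.
As $h_1\lambda=8$, the quantity $U_0$ is the expected number of customers who join this queue during her services, given that she enters it.
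We estimate this number in two cases, writing $A_j$ for the number of potential arrivals to the queue during its $j$-th service.

\emph{Entering at the threshold.}
Let $k<a$ and $x\in[k,k+1]$, so that $Q\le k+1$ at all times.
Let $Y_j$ be the value of $(k-Q)^+$ just after the $j$-th service, with $Y_0=0$.
Every arrival joins while $Q<k$, hence $Y_j\le(Y_{j-1}-A_j)^++1$.
Since $A_j$ is independent of $Y_{j-1}$,
$$
\E[2^{Y_j}]\le2\big(1+\E[2^{Y_{j-1}}]/5\big)\ .
$$
By induction $\E[2^{Y_j}]\le4$, and by Jensen's inequality $\E[Y_j]\le2$.
At most $Y_k+1$ customers join during her first service.
She has $\beta/(1-\beta)\le2p$ further services on average, and fewer than $a$ customers join during each of them.
Thus $U_0\le3+2pa$.
Moreover, for every $\eps$ she finds at most $k$ customers at each visit to node $1$, so $C_1W_1(k;x)\le C_1v_1k\le1$.
By \eqref{eq:limit},
$$
\limsup W(k;x)\le1+\frac1p+3+2pa+2p=r-1\ .
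$$

\emph{Entering far below the threshold.}
Let $k=1$ and $x\in[a,b]$.
Her first service is the second service of the queue.
If $A_1+A_2\le a-2$, all arrivals during the first two services find at most $a-1$ customers, and so they join.
By \eqref{eq:a} we get $U_0\ge7$, and \eqref{eq:limit} gives $\liminf W(1;x)\ge r+1$.

This proves \eqref{eq:ob1} and \eqref{eq:ob2} for small $\eps$.
For small $\eps$ we also have $C_1\le C_2$, and then
$$
B_1(b)=C_1\big(h_1\E_b[Q_1]-v_1-\eps v_2\big)\longrightarrow\frac{(1-\beta)\,b-1}{a}\ge\frac{b/2-1}{a}>r\ ,
$$
which proves \eqref{eq:ob3}.
\end{proof}

\section{Threshold equilibrium strategies}\label{sc:equilibrium}
We can now prove the main results.
The first one extends the pure threshold equilibrium to all Jackson networks that serve by seniority.

\begin{theorem}\label{thm:seniority}
Consider any network of Section \ref{sc:model} under seniority, and let
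$$
\bar W(k)=\sum_{l=1}^J\frac{C_l\,v_l}{s_l\,\mu_l}\,\E_k\big[(Q_l+1-s_l)^+\big]\ ,\qquad
K=\min\{k\in\N:\ \bar W(k)>r\}\ .
$$
Then $K$ is finite and does not depend on $\lambda$, and the pure threshold $K$ is dominant among all strategies.
If $\bar W(K-1)<r$, it is the only subgame perfect equilibrium.
If $\bar W(K-1)=r$, the subgame perfect equilibria are the thresholds $x\in[K-1,K]$.
Every equilibrium agrees with a subgame perfect one on its reachable values.
\end{theorem}
\begin{proof}
By Lemma \ref{lm:seniority}, $P(k;q)=r-\bar W(k)$ for every $q$.
By Lemma \ref{lm:monotone}, $\bar W$ starts at $0$, is nondecreasing and tends to infinity, and $\bar W(k+1)>\bar W(k)$ whenever $\bar W(k+1)>0$.
Since $r>0$, we have $1\le K<\infty$.
Furthermore the profit is positive for $k<K-1$, nonnegative for $k=K-1$ and negative for $k\ge K$, whatever strategy the others use.
All the claims now follow from \eqref{eq:equilibrium} and the definition of dominance.
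\end{proof}

The second result determines exactly which FCFS networks always have a pure threshold equilibrium.
For one node with feedback, the existence of rewards that require randomization is part of \citet[Theorem 3.1]{fackrell:2021}.

\begin{theorem}\label{thm:pure}
Fix the routing probabilities, the service rates and the numbers of servers of an FCFS network.
A pure threshold equilibrium exists for all arrival rates, costs and rewards if and only if the network is overtaking-free.
If it is not, there are an arrival rate, costs and an open interval of rewards for which no pure threshold is an equilibrium.
When all nodes have the same number of servers, these costs may be prescribed arbitrarily.
\end{theorem}
\begin{proof}
In an overtaking-free network FCFS coincides with seniority, and Theorem \ref{thm:seniority} applies.

Otherwise take $m$ as in Lemma \ref{lm:overtake}, and let $s=s_m$ and $L=\{l:\ s_l=s\}$.
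Fix arbitrary positive costs on $L$ and put
$$
V(k;q)=\sum_{l\in L}C_lW_l(k;q)\ ,\qquad \bar V(k)=\sum_{l\in L}C_l\bar W_l(k)\ .
$$
Nobody waits at a node of $L$ while $Q\le s$.
Hence $V(K;K)=0$ for $K<s$.
Next let the tagged customer be told $s$.
Under both thresholds $s$ and $s+1$, nobody else joins before the first departure from the network.
Under the threshold $s$ she cannot wait in $L$ after that departure.
So $w=V(s;s)$ does not depend on $\lambda$, and $w\le V(s;s+1)$.
Since $\bar V(k)=0$ for $k<s$, Lemma \ref{lm:average} with $K=s+1$ gives
$$
\lambda^sG(s)\,\bar V(s)\ge V(0;s+1)+\lambda^sG(s)\,w\ .
$$
By Lemma \ref{lm:overtake} it follows that $w<\bar V(s)$.
Choose $r_1,r_2$ with $w<r_1<r_2<\bar V(s)$.

Consider the weighted averages
$$
D_K=\frac{\sum_{k<K}\lambda^kG(k)\,\bar V(k)}{\sum_{k<K}\lambda^kG(k)}\ .
$$
They are nondecreasing in $K$ by Lemma \ref{lm:monotone}, and $D_{s+1}\to\bar V(s)$ as $\lambda\to\infty$.
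Fix $\lambda$ with $D_{s+1}>r_2$.
Then choose the costs outside $L$, if there are any, so small that $W(K;K)<r_1$ for $K=0,\dots,s$.

Let $r\in(r_1,r_2)$.
A pure threshold $K\le s$ violates \eqref{eq:equilibrium} at $k=K$.
If $s<K<\infty$, Lemma \ref{lm:average} provides a $k<K$ with $W(k;K)\ge V(k;K)\ge D_K>r$, and \eqref{eq:equilibrium} fails at this $k$.
The threshold $\infty$ is excluded by Lemma \ref{lm:lower}.
\end{proof}

The last result shows that mixed thresholds do not enlarge the class of admissible graphs.

\begin{theorem}\label{thm:mixed}
Let $\Gamma$ be a routing graph without self-loops.
Consider the single-server FCFS networks with graph $\Gamma$, with all possible routing probabilities, rates, costs and rewards.
If $\Gamma$ is a tree, each of them has a dominant pure threshold strategy.
If $\Gamma$ is not a tree, there is a nonempty open set of these parameters for which no threshold, pure or mixed, is an equilibrium.
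\end{theorem}
\begin{proof}
The first claim is a case of Theorem \ref{thm:seniority}, so assume that $\Gamma$ is not a tree.
We select a subgraph and two of its nodes, to be called $1$ and $2$.
We route the customers within the subgraph so that their successive visits to these two nodes follow one of the types I, II, III.
In each case only one vertex of the subgraph has two outgoing arcs, and $p$ is the value given by Lemma \ref{lm:two-node}.

Suppose first that $\Gamma$ has no directed cycle.
Some node $w$ has incoming arcs from two different vertices.
Join the entrance to these vertices within a spanning tree directed away from the entrance, and append the two arcs.
The resulting paths agree up to a vertex $z$ and are then disjoint until $w$.
At least one of the two branches has an interior node; call it $1$, and call $w$ node $2$.
Add a path from $w$ to the exit, which by acyclicity meets the previous paths only at $w$.
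At $z$ choose the branch containing node $1$ with probability $p$.
This gives type I.

Suppose now that $\Gamma$ has a directed cycle.
As there are no self-loops, it has a strongly connected component $S$ with at least two nodes.
Take a shortest path from the entrance to $S$ and continue it by a simple path to the exit.
The whole path $\gamma$ is simple, because a vertex common to its two parts must belong to $S$.
Let $f$ be the last vertex of $\gamma$ in $S$.
Starting at $f$, follow a simple cycle through $f$ until it first meets $\gamma$ again, at a node $w\in S$.
Add this excursion to $\gamma$, and at $f$ take it with probability $p$.
If $w\ne f$, then $w$ precedes $f$ on $\gamma$, and calling $f$ node $1$ and $w$ node $2$ gives type II.
If $w=f$, call $f$ node $2$ and any other node of the cycle node $1$, which gives type III.

Let $\mathbf p^1$ be any routing matrix with graph $\Gamma$.
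Let $\mathbf p^0$ be the routing just described at the vertices of the subgraph, and let it agree with $\mathbf p^1$ at the other nodes.
Under $\mathbf p^0$ all nodes still lead to the exit.
For $0<\delta<1$ the matrix $(1-\delta)\,\mathbf p^0+\delta\,\mathbf p^1$ has graph $\Gamma$.
Use it together with the values of $\lambda,\mu_1,\mu_2,C_1,C_2$ and $r$ from Lemma \ref{lm:two-node}, and give every other node the mean service time $\delta$ and the cost $C_1$.

Apply Lemma \ref{lm:continuity} with $F$ the set of these other nodes.
As $\delta\to0$, the costs $W(k;x)$ converge to those of the two-node network, uniformly in $k\le b$ and $x\in[0,b]$.
The bound $B_1(b)$ converges too, since $h_1$ and the $v_l$ solve nonsingular linear systems that depend continuously on the routing matrix.
Conditions \eqref{eq:ob1}--\eqref{eq:ob3} are finitely many strict inequalities between continuous functions on compact sets.
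They therefore hold for some $\delta>0$.
By Lemma \ref{lm:continuity} with $F=\emptyset$, they also hold for all nearby parameters with graph $\Gamma$.
All these networks are obstructed, so they have no threshold equilibrium.
\end{proof}

\begin{remark}
An FCFS network always has some subgame perfect equilibrium.
By Lemma \ref{lm:lower} there is a $b$ with $W(k;q)>r$ for all $k\ge b$ and all $q$.
Set $q_k=0$ for $k\ge b$.
For $k<b$ the function $W(k;q)$ is the expected cost of a finite absorbing chain, so it is continuous in $(q_0,\dots,q_{b-1})$.
By Brouwer's theorem the map $q_k\mapsto\min\{1,(q_k+r-W(k;q))^+\}$ has a fixed point in $[0,1]^b$, and this fixed point satisfies \eqref{eq:equilibrium} for all $k$.
What fails in Theorem \ref{thm:mixed} is thus the threshold form.
\end{remark}

\begin{remark}\label{rm:preemption}
Preemption cannot be dropped from Theorem \ref{thm:seniority}, even for a tandem line with equal costs.
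Take three nodes in series with $(s_1,s_2,s_3)=(2,1,2)$, $\lambda=\mu_1=\mu_2=1$, $\mu_3=1/30$, $C_1=C_2=C_3=1$ and $r=1/9$.
Serve the customers either by FCFS or by seniority without preemption.

If $x<1$, then $W(0;x)=0<r$.
If $1\le x<2$, a customer who is told $1$ can wait only at node $2$, and for at most one service.
She does not wait at all if the other customer starts at node $3$ and stays there until she leaves node $1$.
Hence $W(1;x)\le1-\frac{30}{32}\cdot\frac{30}{31}<r$.
If $x\ge2$, consider a customer who is told $0$.
With probability $(1/2)^3$ another customer arrives during her first service, completes node $1$ before her, and is still in service at node $2$ when she gets there.
Hence $W(0;x)\ge1/8>r$.
In each case \eqref{eq:equilibrium} fails, so no threshold is an equilibrium.
\end{remark}

\section{Conclusions}
The pure threshold equilibrium of \cite{dauria:kanta:2015} extends to every Jackson network with multi-server nodes if the customers keep their order of admission, with preemption.
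It is then dominant among all strategies and essentially unique.
Under FCFS the same guarantee holds exactly for the overtaking-free networks.
For single servers and graphs without self-loops, even mixed thresholds are guaranteed only on trees.

Theorem \ref{thm:mixed} does not classify the networks with self-loops or several servers.
Among these, the feedback queue of \cite{fackrell:2021} always has a threshold equilibrium, while the line of Remark \ref{rm:preemption} has none.
Our proof of that theorem also uses very unequal costs, and we do not know which graphs guarantee a mixed threshold equilibrium when all costs are equal.

\end{document}
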